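# The Range of Optimal Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Admissibility, bandwidth matrix, density derivative functional, kernel estimator, oversmoothing.

## Abstract

In univariate kernel density estimation the variance of the target density confines the asymptotically optimal bandwidth to an interval, which ends at the oversmoothed bandwidth. We ask what the covariance matrix implies when the bandwidth is a matrix. Among densities with square integrable second derivatives and a given covariance matrix, we find exactly which full bandwidth matrices minimise the asymptotic mean integrated squared error for some density. In every dimension $d$ this set is described by an explicit eigenvalue inequality. It gives a sharp bound on the determinant, although the set is unbounded when $d\ge2$. Its closure consists of precisely those matrices that are admissible for the asymptotic error. The analogous description for diagonal matrices is valid for all covariance matrices if and only if $d\le3$. For the Gaussian kernel, a version of the inequality is also necessary for minimising the exact mean integrated squared error, at every sample size.

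## 1. Introduction

The plug-in selectors of Wand and Jones (1994) estimate the bandwidth matrix that minimises the asymptotic mean integrated squared error (AMISE). This matrix depends on the density $f$ through the functionals $\psi_{\mathbf m}=\int f^{(\mathbf m)}f$ with $|\mathbf m|=4$. The selectors are started from a normal scale rule, in which all that is known of $f$ is its covariance matrix $\Sigma$. It is natural to ask how much this information is worth. Given $\Sigma$, which bandwidth matrices can be optimal?

In one dimension the answer is supplied by oversmoothing (Terrell and Scott, 1985, Terrell, 1990). The triweight density minimises $\int(f'')^2$ for a given variance, so its optimal bandwidth is the largest possible. Terrell (1990) also showed that the spherical triweight density minimises $\int(\Delta f)^2$ among densities with identity covariance, and he obtained from this an oversmoothed matrix $H_{\rm OS}$ proportional to $\Sigma$. This remains the standard multivariate result (see Chacón and Duong, 2018). It bounds the best multiple of $\Sigma$, but multiples of $\Sigma$ can be very poor bandwidths (Wand and Jones, 1993). Later work on plug-in selection has dealt mainly with pilot bandwidths and rates of convergence (Duong and Hazelton, 2003, 2005, Chacón and Duong, 2010, 2013). We know of no description of the set in which the target of these selectors lies.

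In this article we determine that set. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H_{\rm OS}^{-1}H$. We show that $H$ is the AMISE-optimal full matrix for some density with covariance $\Sigma$ and square integrable second derivatives if and only if $H=H_{\rm OS}$ or

$$
(\lambda_1\cdots\lambda_d)^{1/2}\,\lambda_1\Big(2\lambda_1+\sum_{j=1}^d\lambda_j\Big)<d+2. \tag{1.1}
$$

Thus oversmoothing bounds the volume of the optimal kernel. For $d\ge2$ it does not bound the width of the kernel in any given direction.

The result rests on a property of the triweight density that goes well beyond Terrell's. Linear combinations of the fourth order $\psi_{\mathbf m}$ correspond to quartic forms. For a non-negative form and identity covariance, the triweight minimises the combination exactly when the form is subharmonic.

Section 2 sets out the optimality conditions, and Section 3 proves the extremal property. The range of the optimal matrix is found in Section 4, where we also treat the scalar and diagonal parameterizations. Section 5 deals with admissibility. Finite sample results for the exact mean integrated squared error (MISE) and for plug-in selectors are given in Section 6, and Section 7 lists what remains open.

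## 2. Optimal Bandwidth Matrices

The kernel estimator based on a random sample $X_1,\dots,X_n$ from $f$ is

$$
\hat f(x;H)=n^{-1}|H|^{-1/2}\sum_{i=1}^nK\{H^{-1/2}(x-X_i)\}.
$$

Here $K$ is a spherically symmetric density on $\mathbb R^d$ for which $R(K)=\int K^2$ and $\mu_2(K)=\int x_1^2K$ are finite. Following Wand and Jones (1994), $\mathcal F$ is the class of symmetric positive definite matrices, $\mathcal D$ is its diagonal subclass, and $\mathcal S=\{h^2I:h>0\}$. The letter $\mathcal A$ stands for any of the three. We write $A\preceq B$ when $B-A$ is non-negative definite.

For $\Sigma\in\mathcal F$, let $\mathcal P(\Sigma)$ be the set of densities with mean zero and covariance matrix $\Sigma$ that belong to the Sobolev space $W^{2,2}(\mathbb R^d)$. Let $\mathcal P^-(\Sigma)$ be the larger set in which the covariance matrix need only be $\preceq\Sigma$. The value of the mean plays no role.

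Write $\varphi_f(\xi)=\int e^{i\xi^Tx}f(x)\,dx$. For a quartic form $P$ and real functions $f,g\in W^{2,2}$ define

$$
\psi_P(f,g)=(2\pi)^{-d}\int P(\xi)\,\varphi_f(\xi)\overline{\varphi_g(\xi)}\,d\xi,\qquad \psi_P(f)=\psi_P(f,f).
$$

The monomial $P=\xi^{\mathbf m}$ gives $\psi_{\mathbf m}$. With $q_H(\xi)=\xi^TH\xi$ and $v(H)=n^{-1}R(K)|H|^{-1/2}$, the criterion of Wand (1992) is

$$
\operatorname{AMISE}(f,H)=v(H)+\tfrac14\mu_2(K)^2\,\psi_{q_H^2}(f).
$$

Both terms are strictly convex in $H$. Their sum tends to infinity as $|H|\to0$ or $\operatorname{tr}H\to\infty$, so it has a unique minimiser $H_{\mathcal A}(f)$ in each class. Under $x\mapsto Lx$ and $H\mapsto LHL^T$, both AMISE and MISE are divided by $|\det L|$. In particular $H_{\mathcal F}$ is affine equivariant.

Put $\nu=R(K)/\{n\mu_2(K)^2\}$. For a symmetric matrix $B$ let

$$
P_B(\xi)=|y|^2\,y^TBy,\qquad y=H^{1/2}\xi,
$$

and define the symmetric matrix $M=M(f,H)$ by

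$$
\operatorname{tr}(MB)=\nu^{-1}|H|^{1/2}\,\psi_{P_B}(f)\quad\text{for all symmetric }B. \tag{2.1}
$$

Then $\operatorname{AMISE}(f,H)=v(H)(1+\frac14\operatorname{tr}M)$. If $\partial_B$ denotes differentiation with respect to $H$ in the direction $H^{1/2}BH^{1/2}$, then

$$
\partial_B\operatorname{AMISE}(f,H)=\tfrac12v(H)\operatorname{tr}\{(M-I)B\}. \tag{2.2}
$$

A matrix $H\in\mathcal A$ therefore equals $H_{\mathcal A}(f)$ if and only if

$$
M=I\ \ (\mathcal A=\mathcal F),\qquad M_{jj}=1\text{ for all }j\ \ (\mathcal A=\mathcal D),\qquad \operatorname{tr}M=d\ \ (\mathcal A=\mathcal S). \tag{2.3}
$$

## 3. Lower Bounds for $\psi_{\mathbf m}$ Functionals

The elliptical triweight density

$$
T_\Sigma(x)\propto\Big(1-\frac{x^T\Sigma^{-1}x}{d+8}\Big)_+^3
$$

belongs to $\mathcal P(\Sigma)$. Let $\sigma^{jk}$ be the entries of $\Sigma^{-1}$, and put

$$
\Delta_\Sigma=\sum_{j,k}\sigma^{jk}\frac{\partial^2}{\partial\xi_j\partial\xi_k},\qquad
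\kappa=\frac{16\,\Gamma(d/2+4)}{\pi^{d/2}(d+8)^{(d+6)/2}}.
$$

**Theorem 1.** *For every quartic form $P$,*

$$
\psi_P(T_\Sigma)=\tfrac18\kappa\,|\Sigma|^{-1/2}\Delta_\Sigma^2P. \tag{3.1}
$$

*Suppose further that $P$ is non-negative and not identically zero.*

*(a) If $\Delta_\Sigma P\ge0$ everywhere, then*

$$
\psi_P(f)\ge\psi_P(T_\Sigma)+\psi_P(f-T_\Sigma)\qquad\text{for all }f\in\mathcal P^-(\Sigma).
$$

*In particular $T_\Sigma$ is the unique minimiser of $\psi_P$ in $\mathcal P^-(\Sigma)$.*

*(b) Otherwise there is a smooth compactly supported $g$ such that $T_\Sigma+\epsilon g\in\mathcal P(\Sigma)$ and $\psi_P(T_\Sigma+\epsilon g)<\psi_P(T_\Sigma)$ for all small $\epsilon>0$.*

Terrell's theorem is the case $P=|\xi|^4$, $\Sigma=I$. Our proof of (a) follows his plan of adding a perturbation to the candidate and integrating the cross term by parts. The new ingredient is (3.2) below, which evaluates that term for every $P$.

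*Proof.* If $f_L$ is the density of $LX$, then $\psi_P(f_L)=|\det L|^{-1}\psi_{\tilde P}(f)$, where $\tilde P(\eta)=P(L^{-T}\eta)$. All the assertions are preserved by this transformation, so we may take $\Sigma=I/(d+8)$. Then $\Delta_\Sigma=(d+8)\Delta$, and $T=T_\Sigma$ equals $c\,u$ on the unit ball $U$, where

$$
u=(1-|x|^2)^3,\qquad c=\Gamma(d/2+4)/(6\pi^{d/2}).
$$

We claim that for all $g\in W^{2,2}$,

$$
\psi_P(T,g)=c\int_UQ\,g+48c\int_{\partial U}P\,g\,dS,\qquad Q(x)=3(\Delta^2P)(1-|x|^2)-24\,\Delta P(x). \tag{3.2}
$$

Both sides are linear in $P$ and transform in the same way under rotations. Since fourth powers of linear forms span the quartic forms, it is enough to take $P=\xi_1^4$. In that case $\psi_P(T,g)=c\int_U\partial_1^2u\,\partial_1^2g$. The function $\partial_1^2u$ vanishes on $\partial U$, while

$$
\partial_1^3u=72x_1(1-|x|^2)-48x_1^3,\qquad \partial_1^4u=72(1-|x|^2)-288x_1^2=Q.
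$$

Two integrations by parts give (3.2).

Taking $g=T$ yields $\psi_P(T)=c\int QT=12c\,\Delta^2P/(d+8)$, which is (3.1).

For (a), take $g=f-T$. The quadratic form $\Delta P$ is non-negative, and hence so is $\Delta^2P$. Thus $Q$ is a constant minus a non-negative quadratic form, and the covariance condition gives $\int_{\mathbb R^d}Qg\ge0$. Outside $U$ we have $Q\le0$ and $g=f\ge0$, so $\int_UQg\ge0$. The trace of $g$ on $\partial U$ is also non-negative. By (3.2), $\psi_P(T,g)\ge0$, and the inequality follows on expanding $\psi_P(T+g)$. As $P>0$ almost everywhere, $\psi_P(g)>0$ unless $g=0$.

For (b), $\Delta P$ is negative at some point of $\partial U$. Hence $Q>0$ on a small ball lying outside the closure of $U$. Let $g_1\ge0$ be a non-zero smooth function supported in this ball. Choose a smooth $g_2$, compactly supported in $U$, with the same moments as $g_1$ up to order two; a suitable polynomial multiple of a bump function will do. With $g=g_1-g_2$ we have $T+\epsilon g\in\mathcal P(\Sigma)$ for small $\epsilon>0$, and

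$$
\psi_P(T,g)=-c\int Qg_2=-c\int Qg_1<0. \qquad\square
$$

For the $N(0,\Sigma)$ density, (3.1) holds with $\frac14(4\pi)^{-d/2}$ in place of $\kappa$. Consequently the triweight and normal scale values of all fourth order functionals are in a fixed ratio:

$$
\psi_{\mathbf m}(T_\Sigma)=\theta_d\,\psi^N_{\mathbf m}(\Sigma),\qquad \theta_d=4(4\pi)^{d/2}\kappa,\qquad|\mathbf m|=4.
$$

For example, let $d=2$, so that $\theta_2=0.6144$, and let $\rho$ be the correlation. The bound $\psi_{40}\ge\theta_2\psi_{40}^N(\Sigma)$ always holds. On the other hand,

$$
\tfrac12\Delta_\Sigma(\xi_1^2\xi_2^2)=\sigma^{22}\xi_1^2+4\sigma^{12}\xi_1\xi_2+\sigma^{11}\xi_2^2,
$$

so $\psi_{22}\ge\theta_2\psi_{22}^N(\Sigma)$ holds throughout $\mathcal P(\Sigma)$ if and only if $|\rho|\le\frac12$.

## 4. The Range of the Optimal Matrix

The oversmoothed matrix is

$$
H_{\rm OS}=h_0^2\Sigma,\qquad h_0^{d+4}=\nu/\{(d+2)\kappa\}.
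$$

For $H\in\mathcal F$ let $G=H^{1/2}H_{\rm OS}^{-1}H^{1/2}$, whose eigenvalues are the $\lambda_j$ of Section 1. In the variable $y$ the operator $\Delta_\Sigma$ is $h_0^2\sum G_{jk}\,\partial^2/\partial y_j\partial y_k$, so

$$
\Delta_\Sigma P_B=2h_0^2\{\operatorname{tr}(GB)|y|^2+(\operatorname{tr}G)\,y^TBy+4\,y^TGBy\}. \tag{4.1}
$$

Applying $\Delta_\Sigma$ once more and using (2.1) and (3.1), we obtain

$$
W:=M(T_\Sigma,H)=\frac{|G|^{1/2}}{d+2}\{(\operatorname{tr}G)\,G+2G^2\}.
$$

Each parameterization has its own measure of the size of $W$:

$$
w_{\mathcal F}(H;\Sigma)=\lambda_{\max}(W),\qquad w_{\mathcal D}(H;\Sigma)=\max_jW_{jj},\qquad w_{\mathcal S}(H;\Sigma)=d^{-1}\operatorname{tr}W.
$$

The inequality $w_{\mathcal F}<1$ is (1.1). Since $G=I$ gives $W=I$, we have $H_{\mathcal F}(T_\Sigma)=H_{\rm OS}$.

Let $\gamma_{jk}=\sigma^{jk}/(\sigma^{jj}\sigma^{kk})^{1/2}$. For $j\ne k$ these are the partial correlations, apart from sign. We call the pair $(\mathcal A,\Sigma)$ *regular* in each of the following cases:

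- $\mathcal A=\mathcal F$ or $\mathcal A=\mathcal S$;
- $\mathcal A=\mathcal D$ and $d\le3$;
- $\mathcal A=\mathcal D$ and $|\gamma_{jk}|\le\frac12$ for all $j\ne k$.

**Theorem 2.** *(a) If $(\mathcal A,\Sigma)$ is regular, then*

$$
\{H_{\mathcal A}(f):f\in\mathcal P(\Sigma)\}=\{H\in\mathcal A:w_{\mathcal A}(H;\Sigma)<1\}\cup\{H_{\mathcal A}(T_\Sigma)\}.
$$

*(b) Whether or not the pair is regular, every $H\in\mathcal A$ with $w_{\mathcal A}(H;\Sigma)<1$ is optimal for some $f\in\mathcal P(\Sigma)$. This density can be taken to be twice continuously differentiable, compactly supported and non-increasing along rays from the origin.*

*(c) For every $d\ge4$ there are $\Sigma$ and $f\in\mathcal P(\Sigma)$ with $w_{\mathcal D}\{H_{\mathcal D}(f);\Sigma\}>1$.*

We need two lemmas. The first finds directions in which $M$ is at least $W$.

**Lemma 1.** *Let $f\in\mathcal P^-(\Sigma)$ and $H\in\mathcal F$. Suppose that either*

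*(i) $B$ is non-zero, non-negative definite and commutes with $G$, or*

*(ii) $H\in\mathcal D$, the pair $(\mathcal D,\Sigma)$ is regular, and $B=e_ie_i^T$ for an index $i$ maximising $W_{ii}$.*

*Then $\operatorname{tr}(MB)\ge\operatorname{tr}(WB)$, with equality only if $f=T_\Sigma$.*

*Proof.* By (2.1) and Theorem 1(a), it suffices to show that (4.1) is non-negative. Under (i) each of its three terms is non-negative.

Under (ii), write $t_j=G_{jj}$, so that $G_{jk}=\gamma_{jk}(t_jt_k)^{1/2}$. The expression in braces in (4.1) becomes

$$
\Big(6t_i+\sum_{j\ne i}t_j\Big)y_i^2+\sum_{j\ne i}(t_iy_j^2+4G_{ij}y_iy_j).
$$

Minimising over the $y_j$ with $j\ne i$ shows that this is non-negative if and only if

$$
\sum_{j\ne i}t_j(4\gamma_{ij}^2-1)\le6t_i. \tag{4.2}
$$

Condition (4.2) clearly holds if $d=1$, or if $|\gamma_{ij}|\le\frac12$ for all $j\ne i$.

Now let $d=3$. The diagonal entries of $W$ are proportional to

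$$
r_j=t_j\sum_kt_k(1+2\gamma_{jk}^2).
$$

Write $\gamma_{jk}=a_j^Ta_k$ with unit vectors $a_j$, and put

$$
s_{jk}=(1-\gamma_{jk}^2)^{1/2}=2^{-1/2}\|a_ja_j^T-a_ka_k^T\|,
$$

where the norm is the Frobenius norm. The triangle inequality gives $s_{23}^2\le2(s_{12}^2+s_{13}^2)$.

Label the coordinates so that $i=1$ and $t_2\ge t_3$, and suppose that (4.2) fails. Then $t_2(3-4s_{12}^2)+t_3(3-4s_{13}^2)>6t_1$, and so

$$
6(t_2-t_1)>4t_3(s_{12}^2+s_{13}^2)\ge2t_3s_{23}^2.
$$

In particular $t_2>t_1$. It follows that

$$
\begin{aligned}
r_2-r_1&=3(t_2^2-t_1^2)+t_3\{t_2(3-2s_{23}^2)-t_1(3-2s_{13}^2)\}\\
&\ge t_1\{6(t_2-t_1)-2t_3s_{23}^2\}>0,
\end{aligned}
$$

contrary to the choice of $i$. For $d=2$ the same argument applies with the terms in $t_3$ deleted. $\square$

For a regular pair and $H\in\mathcal A$, we define a *test matrix* $B$ as follows. For $\mathcal F$ it is $aa^T$, where $a$ is a unit eigenvector of $G$ for $\lambda_1$. For $\mathcal D$ it is the matrix in (ii), and for $\mathcal S$ it is $I/d$. In each case $\operatorname{tr}B=1$ and $H^{1/2}BH^{1/2}$ lies in the linear span of $\mathcal A$. Lemma 1 gives

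$$
\operatorname{tr}\{M(f,H)B\}>w_{\mathcal A}(H;\Sigma)\qquad\text{for }f\in\mathcal P^-(\Sigma),\ f\ne T_\Sigma. \tag{4.3}
$$

The second lemma shows that the diagonal entries of $M$ can be raised at will without changing the covariance matrix.

**Lemma 2.** *Let $H=\operatorname{diag}(h_1^2,\dots,h_d^2)$, and let $f_0\in\mathcal P(\Sigma)$ be bounded away from zero near the origin. Suppose that $b_j>M_{jj}(f_0,H)$ for each $j$. Then there is a smooth function $g$, even in each coordinate, such that $f_0+g\in\mathcal P(\Sigma)$ and*

$$
M_{jj}(f_0+g,H)=b_j,\qquad j=1,\dots,d.
$$

*It can be supported in any given sufficiently small spherical shell about the origin, with $g$ and $\nabla g$ uniformly as small as we please.*

*Proof.* Take a smooth radial function $\chi$ supported in the shell, with $\int\chi^2=2$. For $z\in[0,Z]^d$ put

$$
g_{N,z}(x)=N^{-6}\sum_{k=1}^dz_k\,\partial_k^4\{\chi(x)\cos Nx_k\}.
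$$

This function is even in each coordinate, and its moments up to order two vanish. Uniformly in $x$ and $z$, as $N\to\infty$,

$$
g_{N,z}=O(N^{-2}),\qquad\nabla g_{N,z}=O(N^{-1}),\qquad\partial_j^2g_{N,z}=-z_j\chi\cos Nx_j+O(N^{-1}).
$$

Thus $f_0+g_{N,z}\in\mathcal P(\Sigma)$ for large $N$.

For diagonal $H$, (2.1) reads

$$
M_{jj}(f,H)=\nu^{-1}|H|^{1/2}h_j^2\sum_kh_k^2\,\psi_{2e_j+2e_k}(f),\qquad\psi_{2e_j+2e_k}(f)=\int\partial_j^2f\,\partial_k^2f. \tag{4.4}
$$

By the Riemann–Lebesgue lemma,

$$
M_{jj}(f_0+g_{N,z},H)\to M_{jj}(f_0,H)+\nu^{-1}|H|^{1/2}h_j^4z_j^2
$$

uniformly in $z$. Choose $Z$ large, and then $N$ large. The continuous function $z\mapsto M_{jj}(f_0+g_{N,z},H)-b_j$ is then negative on the face $z_j=0$ of the cube and positive on the face $z_j=Z$. By the theorem of Miranda (1940), $d$ continuous functions on a $d$-dimensional cube with these signs have a common zero. $\square$

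*Proof of Theorem 2.* We begin with (b), and apply Lemma 2 with $f_0=T_\Sigma$.

For $\mathcal D$ take $b_j=1$, and for $\mathcal S$ take $b_j=W_{jj}+1-w_{\mathcal S}(H;\Sigma)$. In both cases (2.3) holds for $f=T_\Sigma+g$.

For $\mathcal F$, affine equivariance allows us to assume that $\Sigma=I$ and that $H$ is diagonal. Take $b_j=1$. The density $f=T_I+g$ is even in each coordinate, and so is $|\varphi_f|^2$. The off-diagonal entries of $M$ therefore vanish, and $M=I$.

On the shell, $x^T\nabla T_\Sigma(x)$ is negative and bounded away from zero. So $f$ is non-increasing along rays once $\nabla g$ is small enough. This proves (b).

For (a), it remains to prove one inclusion. If $H=H_{\mathcal A}(f)$ and $B$ is the test matrix, then $\operatorname{tr}(MB)=1$ by (2.3). By (4.3), either $f=T_\Sigma$ or $w_{\mathcal A}(H;\Sigma)<1$.

For (c), let $\Sigma^{-1}$ have diagonal $(1.1,1,\dots,1)$ and $\gamma_{jk}=\sqrt{0.9}$ for $j\ne k$. Take $H=h^2I$. In the notation of the proof of Lemma 1,

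$$
r_j=t_j(2.8\operatorname{tr}G+0.2\,t_j),
$$

so $W_{11}>W_{jj}$ for $j>1$. Choose $h$ so that $W_{11}=1$.

Condition (4.2) fails for $i=1$, since $2.6(d-1)>6.6$. By Theorem 1(b), a small perturbation $f_0\in\mathcal P(\Sigma)$ of $T_\Sigma$ has $M_{11}(f_0,H)<1$, and it still has $M_{jj}(f_0,H)<1$ for $j>1$. These strict inequalities persist when $h$ is increased slightly, which makes $W_{11}>1$. Lemma 2 with $b_j=1$ now gives a density for which this $H$ is the optimal diagonal matrix. $\square$

A bound on the determinant holds without any regularity condition.

**Corollary.** *For each of the three classes, every $d$ and every $f\in\mathcal P(\Sigma)$,*

$$
|H_{\mathcal A}(f)|\le|H_{\mathcal A}(T_\Sigma)|,
$$

*with equality only if $f=T_\Sigma$. In particular $|H_{\mathcal F}(f)|\le|H_{\rm OS}|$.*

*Proof.* If $f\ne T_\Sigma$, then Lemma 1 with $B=I$ gives $\operatorname{AMISE}(f,H)>\operatorname{AMISE}(T_\Sigma,H)$ for every $H$. The minima over $\mathcal A$ are ordered in the same way. By (2.3), each minimum equals $(1+d/4)v(H)$ evaluated at the corresponding minimiser. $\square$

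The normal scale matrix is $\theta_d^{2/(d+4)}H_{\rm OS}$. Hence the geometric mean of the optimal principal bandwidths exceeds its normal scale value by a factor of at most $\theta_d^{-1/(d+4)}$. Table 1 gives some values.

**TABLE 1.** *Sharp constants relative to the normal scale rule*

| Dimension ($d$) | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\theta_d$ | 0.681 | 0.614 | 0.552 | 0.494 | 0.440 |
| $\theta_d^{-1/(d+4)}$ | 1.080 | 1.085 | 1.089 | 1.092 | 1.095 |

Individual directions behave quite differently. By (1.1), any $d-1$ of the eigenvalues may be prescribed arbitrarily, provided that the remaining one is small enough.

This can be seen with familiar densities. Take $d=2$, the Gaussian kernel, and an equal mixture of $k$ standard normal densities centred along the first axis. As the separation grows, $\psi_{\mathbf m}\to\psi_{\mathbf m}^N(I)/k$, and so $H_{\mathcal F}(f)\to(k/n)^{1/3}I$. The second diagonal entry of $H_{\rm OS}$ stays equal to $\{625/(384n)\}^{1/3}$. With only two well separated clusters, the oversmoothed matrix therefore undersmooths in the second coordinate.

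The bivariate diagonal case, on which Wand and Jones (1994) concentrate, can be written out in full. With standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$, the optimal bandwidths for $T_\Sigma$ are

$$
h_j^*=h_0\,\sigma_j\,(1-\rho^2)^{5/12}(1+\rho^2/2)^{-1/6}.
$$

Let $a$ be the larger and $b$ the smaller of $h_1/h_1^*$ and $h_2/h_2^*$. Theorem 2(a) says that $(h_1,h_2)$ is optimal for some density in $\mathcal P(\Sigma)$ if and only if $a=b=1$ or

$$
a^3b\,\{3a^2+(1+2\rho^2)b^2\}<4+2\rho^2.
$$

This holds for all $|\rho|<1$, even though the triweight ceases to minimise $\psi_{22}$ when $|\rho|>\frac12$.

## 5. Admissibility

A matrix that is never optimal might still be a useful compromise between different densities. We now show that, outside the closure of the range, it is not.

Given $H\in\mathcal F$, choose $L$ with $H_{\rm OS}=LL^T$ and $H=L\operatorname{diag}(\lambda_j)L^T$. Put

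$$
H_\tau=L\operatorname{diag}\{\min(\lambda_j,\tau)\}L^T,\qquad0<\tau\le\lambda_1.
$$

The function $\tau\mapsto w_{\mathcal F}(H_\tau;\Sigma)$ increases continuously and strictly from $0$ to $w_{\mathcal F}(H;\Sigma)$. If the latter exceeds one, there is a unique $\tau^*$ at which the function equals one. We call $H_{\tau^*}$ the *truncation of $H$ relative to $\Sigma$*.

**Theorem 3.** *Let $H\in\mathcal F$.*

*(a) If $w_{\mathcal F}(H;\Sigma)>1$, then the truncation of $H$ has strictly smaller AMISE than $H$ for every $f\in\mathcal P^-(\Sigma)$.*

*(b) If $w_{\mathcal F}(H;\Sigma)\le1$, then for every other $H'\in\mathcal F$ there is an $f\in\mathcal P(\Sigma)$ with $\operatorname{AMISE}(f,H)<\operatorname{AMISE}(f,H')$.*

*Proof.* For (a), we may assume that $L=I$. Let $\tau\in(\tau^*,\lambda_1)$ differ from all the $\lambda_j$. Let $B$ be the diagonal matrix with entry $1/\tau$ where $\lambda_j>\tau$, and zero elsewhere. Then

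$$
dH_\tau/d\tau=H_\tau^{1/2}BH_\tau^{1/2}.
$$

At $H_\tau$ we have $G=H_\tau$, so $B$ commutes with $G$ and $WB=w_{\mathcal F}(H_\tau;\Sigma)B$. Lemma 1 gives

$$
\operatorname{tr}[\{M(f,H_\tau)-I\}B]\ge\{w_{\mathcal F}(H_\tau;\Sigma)-1\}\operatorname{tr}B>0. \tag{5.1}
$$

By (2.2), the AMISE is strictly increasing in $\tau$ on $[\tau^*,\lambda_1]$.

For (b), let $0<t<1$. Then $w_{\mathcal F}(tH;\Sigma)=t^{(d+4)/2}w_{\mathcal F}(H;\Sigma)<1$, so $tH=H_{\mathcal F}(f_t)$ for some $f_t\in\mathcal P(\Sigma)$. The squared bias term at $tH$ equals $\frac d4v(tH)$. Hence, as $t\to1$,

$$
\operatorname{AMISE}(f_t,H)-\operatorname{AMISE}(f_t,tH)=v(H)-v(tH)+\tfrac d4(t^{-2}-1)v(tH)\to0.
$$

The squared bias term is convex, and the gradient of the AMISE vanishes at $tH$. Therefore

$$
\operatorname{AMISE}(f_t,H')-\operatorname{AMISE}(f_t,tH)\ge v(H')-v(tH)-\operatorname{tr}\{\nabla v(tH)(H'-tH)\}.
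$$

The right side has a positive limit because $v$ is strictly convex. So $f_t$ has the required property for $t$ near one. $\square$

Part (a) is deterministic and needs only an upper bound for the covariance matrix. Given such a bound, it can be applied to the output of any selector. The AMISE at the selected matrix is then reduced whenever the truncation is active.

## 6. Finite Sample Results

In this section all kernels are Gaussian, and $\phi_H$ denotes the $N(0,H)$ density. Finite sample upper bounds for the value of the MISE are given by Hjort and Ushakov (2026). The next result instead locates its minimisers, and assumes no differentiability of $f$.

**Theorem 4.** *Let $n\ge1$, and let $f$ be a square integrable density with covariance matrix $\Sigma$.*

*(a) Let $\mathcal A$ be $\mathcal F$ or $\mathcal S$, or let $\mathcal A=\mathcal D$ and $d\le3$. Every local minimiser $H$ of the exact MISE over $\mathcal A$ satisfies*

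$$
w_{\mathcal A}(H;\Sigma+H)<1.
$$

*(b) If $H\in\mathcal F$ and $w_{\mathcal F}(H;\Sigma+H)>1$, then the truncation of $H$ relative to $\Sigma+H$ has strictly smaller exact MISE than $H$.*

*Proof.* We may take the mean of $f$ to be zero. With $k(\xi)=\exp\{-q_H(\xi)/2\}$, Parseval's identity gives

$$
\operatorname{MISE}(f,H)=v(H)+(2\pi)^{-d}\int\{(1-k)^2-n^{-1}k^2\}|\varphi_f|^2.
$$

Let $B$ be non-negative definite and put $C=H^{1/2}BH^{1/2}$. Differentiating under the integral sign,

$$
\partial_B\operatorname{MISE}(f,H)=-\tfrac12v(H)\operatorname{tr}B+(2\pi)^{-d}\int q_C\{k(1-k)+n^{-1}k^2\}|\varphi_f|^2.
$$

The inequality $e^x-1\ge x$ gives $k(1-k)\ge\frac12q_Hk^2$. Also $q_Hq_C=P_B$, and $k\varphi_f$ is the characteristic function of $f*\phi_H$. Therefore

$$
\partial_B\operatorname{MISE}(f,H)\ge\tfrac12v(H)\operatorname{tr}[\{M(f*\phi_H,H)-I\}B]. \tag{6.1}
$$

The density $f*\phi_H$ lies in $\mathcal P(\Sigma+H)$. It is positive everywhere, so it is not a triweight.

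For (a), let $B$ be the test matrix relative to $\Sigma+H$. The left side of (6.1) vanishes, and (4.3) gives the result.

For (b), form the path $H_\tau$ relative to $\Sigma+H$. Since $H_\tau\preceq H$, we have $f*\phi_{H_\tau}\in\mathcal P^-(\Sigma+H)$. Apply (5.1) to this density, and (6.1) at $H_\tau$. Together they show that the MISE is strictly increasing in $\tau$ on $[\tau^*,\lambda_1]$. $\square$

When $d=1$ we have $h_0=1.144\,n^{-1/5}$ to three decimal places, and $h_0<1$ for $n\ge2$. Part (a) then becomes

$$
h_{\rm MISE}<\sigma h_0/(1-h_0^2)^{1/2},
$$

an exact form of the oversmoothing bound, valid for every square integrable density with variance $\sigma^2$.

Finally we return to plug-in selectors. These minimise the AMISE after each $\psi_{\mathbf m}$ has been replaced by

$$
\hat\psi_{\mathbf m}(A)=n^{-2}\sum_{i,j}\phi_A^{(\mathbf m)}(X_i-X_j).
$$

Let $S$ be the sample covariance matrix with divisor $n$. The pilot bandwidths below may depend on the data in any way.

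**Theorem 5.** *For every sample, the selected matrix $\hat H$ has the following properties.*

*(a) If one pilot matrix $A\in\mathcal F$ is used for all functionals, and the pair $(\mathcal A,S+\frac12A)$ is regular, then*

$$
w_{\mathcal A}(\hat H;S+\tfrac12A)<1.
$$

*(b) If $\mathcal A=\mathcal D$, $d\le3$, and each functional has its own pilot $a_{\mathbf m}^2I$ with $0<a_{\mathbf m}\le\bar a$, then*

$$
w_{\mathcal D}(\hat H;S+\tfrac12\bar a^2I)<1.
$$

*Proof.* We have $\hat\psi_{\mathbf m}(A)=\psi_{\mathbf m}\{\hat f(\cdot;\frac12A)\}$, the identity used by Duong and Hazelton (2003) to ensure a finite selected matrix. The density $\hat f(\cdot;\frac12A)$ has covariance $S+\frac12A$ and is not a triweight. So (a) follows from (2.3) and (4.3).

For (b), let $\varphi_n$ be the empirical characteristic function. Then

$$
\hat\psi_{2e_j+2e_k}(a^2I)=(2\pi)^{-d}\int\xi_j^2\xi_k^2\,e^{-a^2|\xi|^2/2}|\varphi_n(\xi)|^2\,d\xi,
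$$

which is decreasing in $a$. At $\hat H$, the estimated version of (4.4) equals one for each $j$. Hence $M_{jj}\{\hat f(\cdot;\frac12\bar a^2I),\hat H\}\le1$ for each $j$, and (4.3) completes the proof. $\square$

Part (b) covers the $\mathcal D-(\mathcal S,\mathcal S)-\mathcal N_{\mathbf S}$ strategy of Wand and Jones (1994) for bivariate and trivariate data, on the scale at which the pilots are applied. That selector thus obeys a multivariate oversmoothing bound automatically.

## 7. Conclusion

The covariance matrix restricts the AMISE-optimal full bandwidth matrix to the region (1.1) together with $H_{\rm OS}$, and it imposes no other restriction. In asymptotic terms, this region is the appropriate multivariate replacement for the interval below the oversmoothed bandwidth. For $d\ge2$ a search confined to $H\preceq H_{\rm OS}$ can miss the optimum by an arbitrarily large factor in some direction.

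Two questions remain open. We have not found the minimum of $\psi_P$ for non-negative forms that are not subharmonic, of which $\psi_{22}$ with $|\rho|>\frac12$ is the simplest example. For this reason the diagonal range is undetermined when $d\ge4$ and some partial correlation exceeds one half in absolute value. In addition, the conditions of Section 6 are only shown to be necessary, and we do not know the exact range of the MISE-optimal matrix for fixed $n$.
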